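\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\mx}{x^{\mathfrak m}}
\newcommand{\tx}{\tilde x}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sn}{\mathrm{sn}}
\newcommand{\slc}{\mathrm{SLC}}
\newcommand{\Neg}{\textnormal{\textsc{Negative-Circuit}}}

\title{Circuit Canceling without Straight Line Complexity:\\
Optimization Reduces to Feasibility over the Same Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

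\begin{abstract}
Dadush, Kober and Koh showed that a linear program can be solved by minimum-ratio circuit steps whose number is controlled by the straight line complexity of its central path. That quantity can be exponential.

We remove it. Every linear program with an $m\times n$ constraint matrix $A$ can be solved with $\tilde O(m^4n^3)$ calls to a weaker oracle, which only decides systems $\ell\le A^\top y\le u$ and otherwise exhibits a negative circuit. For input of encoding length $L$, the same algorithm makes $\tilde O(m^2n\log^2L)$ calls. Between calls it performs basis pivots and elementary bookkeeping.

Hence an algorithm for either primal or dual feasibility over a matrix yields an algorithm for optimization over that matrix, with an overhead far below the cost of the recent strongly polynomial algorithms for general linear programming. Applied to Megiddo's 1983 feasibility algorithm, the reduction gives a combinatorial strongly polynomial algorithm for minimum-cost generalized flow and for linear programs with two variables per inequality. It uses no interior point method, no singular values and no bound on straight line complexity.
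\end{abstract}

\section{Introduction}

The oldest way to compute a minimum-cost flow is to cancel negative cycles. Its appeal is that an optimization problem is solved through a sequence of feasibility problems on the same network: either there are node potentials satisfying given bounds, or there is a cycle along which to improve.

For general linear programs (LPs), the textbook reductions from optimization to feasibility add the objective as a constraint. This destroys whatever structure the matrix had, and the loss can be serious. For matrices with two nonzeros per column, a strongly polynomial algorithm for dual feasibility was found in 1983~\cite{Meg83}, and one for primal feasibility three decades later~\cite{Veg17}. Optimization remained open until 2024, when it was settled by an interior point method (IPM)~\cite{DKNOV24,DKNOV26}. We ask whether these were really three different problems.

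\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\itshape
If feasibility is easy for a constraint matrix, is optimization over that same matrix easy as well?}}
\end{center}

To be precise, let $A\in\R^{m\times n}$ have rank $m$, put $W:=\ker(A)$, and consider the pair
\begin{align}
&\min\{\pr cx: Ax=b,\ x\ge\zero\},\label{lp}\\
&\max\{\pr by: A^\top y+s=c,\ s\ge\zero\}.\label{dlp}
\end{align}
The counterpart of negative cycle detection is the oracle \Neg. Given bounds $\ell\le u$, it finds $y$ with $\ell\le A^\top y\le u$, or a vector of $W$ proving that there is none. This is the decision version of the \textsc{Ratio-Circuit} oracle behind Wallacher's rule~\cite{Wal91}.

\paragraph{Straight Line Complexity}
Wallacher's rule shrinks the optimality gap geometrically, but it need not terminate~\cite{MS00}. Dadush, Kober and Koh~\cite{DKK26} added long steps derived from singular value decompositions, and solved \eqref{lp} with
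\[
O\Big(n^2\log n\sum_{i}\slc_{1/2}(\mx_i)\Big)
\]
\textsc{Ratio-Circuit} steps. Here $\mx_i(g)$ is the largest value of $x_i$ among feasible points with optimality gap at most $g$. The curve $\mx$ is the \emph{max central path} of~\cite{ADL25}, and $\slc_{1/2}$ counts the linear pieces needed to approximate a function within a factor of two. Their method thus matches path-following IPMs up to polynomial factors. Its guarantee also shares their worst case, since the sum above can be exponential~\cite{ABGJ18}.

\subsection{Our Contributions}

We show that a strongly polynomial number of calls always suffices. Let $N$ be $n$ plus the number of nonzero entries of $A$, let $L$ be the encoding length of $(A,b,c)$, and set
\[
D:=\min\{N\log n,\ \log L\}.
\]
For real input, $D:=N\log n$. The notation $\tilde O$ hides powers of $\log n$.

\begin{theorem}\label{main}
There is a deterministic algorithm that finds optimal solutions to \eqref{lp} and \eqref{dlp}, or certifies that one of them is infeasible, using
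\[
O(m^2nD^2\log^3 n)
\]
calls to \Neg{} for the matrix $A$, and $\tilde O(m^2n^4D^2)$ further arithmetic operations and comparisons. If the oracle is implemented by a strongly polynomial algorithm, then the whole algorithm is strongly polynomial in the Turing model.
\end{theorem}

The number of calls is $\tilde O(m^4n^3)$ for every matrix, and $\tilde O(m^2n^3)$ for matrices with $O(n)$ nonzeros. The latter class includes the instances of~\cite{ABGJ18}, on which the bound of~\cite{DKK26} is exponential. The oracle need not supply certificates, and it can be placed on either side of the duality.

\begin{corollary}\label{either}
The pair \eqref{lp}, \eqref{dlp} can be solved with $\tilde O(n^{10})$ operations and $\tilde O(n^8)$ calls to an algorithm for either one of the following tasks. Given $\ell\le u$,
\begin{enumerate}
\item[(i)] find $y$ with $\ell\le A^\top y\le u$, or report that none exists;
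\item[(ii)] find $x$ with $Ax=\zero$ and $\ell\le x\le u$, or report that none exists.
\end{enumerate}
\end{corollary}

If $A$ has at most two nonzeros per column, then \eqref{lp} is equivalent to minimum-cost generalized flow. Task (i) is then the feasibility problem with two variables per inequality, which has combinatorial strongly polynomial algorithms~\cite{Meg83,HN94}.

\begin{corollary}\label{genflow}
If $A$ has at most two nonzeros per column, then \eqref{lp} and \eqref{dlp} can be solved in strongly polynomial time by a circuit canceling algorithm that makes $O(m^2n^3\log^5n)$ negative circuit computations. Its only other linear algebra consists of basis pivots.
\end{corollary}

Wayne~\cite{Way02} gave a combinatorial algorithm for this problem, but it is only weakly polynomial. We know of no published combinatorial algorithm that is strongly polynomial. The algorithm of~\cite{DKK26} takes $O(mn^4\log^2n)$ \textsc{Ratio-Circuit} steps here. It relies on singular value decompositions and on the straight line complexity bound of~\cite{DKNOV24}. In contrast, our analysis uses nothing about generalized flows except the number of nonzeros.

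\paragraph{Scope}
General LP was recently shown to be strongly polynomial by OpenAI, and Li, Tang and Fang reduced the operation count to $O(nm^2+m^{50})$; see~\cite{LTF26}. The bare existence of a strongly polynomial reduction therefore follows by ignoring the oracle. What Theorem~\ref{main} adds is a direct reduction whose overhead has degree ten, and which passes the speed and the combinatorial nature of a feasibility algorithm on to optimization. We do not use those results, nor do we reprove them, since for arbitrary $A$ the oracle is as hard as LP. We also do not claim that Corollary~\ref{genflow} beats the worst-case running time of the IPM in~\cite{DKNOV24}.

Our algorithm restarts from infeasible points, so its iterates do not form a single circuit walk. Once it has found an optimal vertex, Natura's construction~\cite[Theorem~3.1]{Nat26} gives a circuit walk to that vertex of length $n+O(m^2\log m)$.

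\subsection{Technical Overview}

The algorithm of~\cite{DKK26} crosses the max central path one polarized segment at a time. We jump over arbitrarily many segments at once. Let $\tx$ be a basic solution of $Ax=b$, possibly with negative entries, and suppose that
\[
|\tx|\le \mathrm{poly}(n)\cdot\mx(g).
\]
We show that $O(m\log n)$ circuit steps, started at $\tx$ with a penalty on the negative entries, reach a primal-dual feasible pair of gap at most $g$. The shape of the path above level $g$ plays no role.

We then search for the smallest $g$ at which this works. Either we reach an optimal pair, or we reach a level at which some $\mx_i$ has dropped well below $|\tx_i|$. This gives a separation routine for \emph{magnitudes}: given any basic solution $\tx$, it names a coordinate $i$ with $x^*_i\ll|\tx_i|$ for every optimal $x^*$.

The remaining task involves neither signs nor costs. We guess a box $|x|\le q$ and use pivoting to look for a basic solution roughly inside it. If there is one, the separation routine shows that a specific $q_i$ is too large. If there is none, then some $q_i$ is too small, although we do not learn which. A reweighting scheme on pairs (coordinate, magnitude) makes progress in both cases.

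This would already give a bound polynomial in $n$ and $\log L$. To remove $L$, we use the fact that the \emph{logarithms} of the relevant numbers have only $O(N\log n)$ essentially different mutual distances. A search tree that reuses the distances it has seen then has strongly polynomial depth.

\subsection{Related Work}

Tardos's framework~\cite{Tar86,DNV20} also solves LPs through simpler problems on the same matrix, but its cost depends on subdeterminants or circuit imbalances. Parametric search~\cite{Meg79,NPT92} can add a few constraints to a problem, provided that the underlying algorithm is linear in the affected data. Our oracle is an arbitrary black box. Natura~\cite{Nat26} bounded the circuit diameter by $O(m^2\log m)$, using walks that require knowledge of the target vertex.

Several of our ingredients are borrowed. The inner loop is the scaling form of Wallacher's rule, as used by Wayne~\cite{Way02}. Lemma~\ref{test} is a decision version of the max central path approximation in~\cite{DKK26}. The reweighting follows Clarkson~\cite{Cla95}, and the doubling of step lengths is in the spirit of unbounded search~\cite{BY76}. Lemma~\ref{counting} adapts an idea from OpenAI's algorithm as described in~\cite{LTF26}, where a count of polynomials limits the size of a dissociated set of minors. That algorithm also places weights on guesses of magnitudes, inside a recursive search. We prove all of these ingredients in the form in which we need them.

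\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:jump} presents the jump along the max central path, and Section~\ref{sec:search} the search over magnitudes. Section~\ref{sec:alg} combines them to prove Theorem~\ref{main}. Routine reductions, including the proofs of the corollaries, are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$ and write $\log$ for the binary logarithm. Absolute values, inequalities and the parts $z^+,z^-\ge\zero$ of a vector $z=z^+-z^-$ are taken coordinatewise. We set $1/0=\infty$ and $0\cdot\infty=0$. A \emph{basic solution} is a solution of $Ax=b$, of any sign pattern, whose support indexes linearly independent columns.

\subsection{The \Neg{} Oracle}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Oracle} $\Neg(A,d,v,w)$.
For costs $d\in\R^n$ and weights $v,w\in[0,\infty]^n$, return either
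\begin{itemize}
\item a vector $z\in W$ with $\pr dz+\pr v{z^+}+\pr w{z^-}<0$, or
\item a vector $s=d-A^\top y$ with $-v\le s\le w$.
\end{itemize}}}
\end{center}

By Farkas' lemma, exactly one of the two outcomes is possible. The second says that $\ell\le A^\top y\le u$ for $\ell=d-w$ and $u=d+v$, and every system of nonempty closed intervals arises in this way. The first then reads $\pr u{z^+}<\pr\ell{z^-}$. By conformal decomposition, $z$ can be taken to be supported on a circuit. In the language of~\cite{DKK26}, the oracle decides whether the value of \textsc{Ratio-Circuit}$(A,d,v,w)$ is below $-1$.

\subsection{The Max Central Path and Vertex Pairs}

Until Section~\ref{sec:together}, we assume that \eqref{lp} and \eqref{dlp} are both feasible. Let $P$ be the feasible region of \eqref{lp}, let $v^*$ be its optimal value, and let $s^*$ be an optimal dual slack vector. For every solution of $Ax=b$, nonnegative or not,
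\[
\gap(x):=\pr cx-v^*=\pr{s^*}x .
\]
For $g>0$, define
\[
\mx_i(g):=\sup\{x_i:x\in P,\ \gap(x)\le g\}\in[0,\infty].
\]
Finite suprema are attained. Taking convex combinations with an optimal solution shows that
\begin{equation}\label{concave}
\frac g{g'}\,\mx(g')\le\mx(g)\le\mx(g')\qquad\text{for }0<g\le g'.
\end{equation}
If $x$ and $s$ are primal and dual feasible and $x^*$ is optimal, then $\pr xs=\gap(x)+\pr{x^*}s$, and both terms are nonnegative.

We use the following standard operation. Take a point of a polyhedron given by equations, finite lower bounds and possibly upper bounds, and a linear function that is bounded below on the polyhedron. To \emph{purify} the point is to replace it by a vertex of no larger value. This is done by moving the nonbasic variables one at a time until they reach a bound or enter the basis. It takes $O(n)$ pivots and $O(n^3)$ operations, and is strongly polynomial.

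A \emph{vertex pair} $(x,s)$ consists of a vertex $x$ of $P$ and a vertex $s$ of $\{s\in c+W^\perp:s\ge\zero\}$. Any feasible pair can be purified to a vertex pair without increasing $\pr xs$.

\section{Jumping along the Max Central Path}\label{sec:jump}

Throughout the paper, let $\Gamma:=32n(n+2)$.

\begin{proposition}\label{jump}
Given a basic solution $\tx$ and $g>0$, the procedure \textnormal{\textsc{Jump}}$(\tx,g)$ makes $O(m\log n)$ oracle calls, and either fails or returns a vertex pair with $\pr xs\le g$. It does not fail if
\begin{equation}\label{promise}
|\tx|\le\Gamma\,\mx(g).
\end{equation}
\end{proposition}

Put $\xi:=|\tx|$, $\eta:=1/(n\Gamma)$ and $M:=4g/\eta$. Write $I(x):=\{i:x_i<0\}$. For $I\subseteq I(\tx)$, define
\[
P_I:=\{x:Ax=b,\ \ \tx_i\le x_i\le0\ \ (i\in I),\ \ x_i\ge0\ \ (i\notin I)\},
\qquad
c^I:=c-M\sum_{i\in I}\frac{e_i}{\xi_i}.
\]
The function $\pr{c^I}x$ is bounded below on $P_I$, because the coordinates in $I$ are bounded and $\gap(x)\ge-\pr{s^*}\xi$ there.

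\paragraph{Procedure \textsc{Jump}$(\tx,g)$.}
Start with $x:=\tx$ and $\lambda:=2M$, and repeat the following.
\begin{enumerate}
\item Set $I:=I(x)$ and $w:=1/x^+$. Call $\Neg(A,c^I,\zero,\lambda w)$.
\item If the oracle returns $z$, move $x$ along $z$ as far as $P_I$ allows. Reset $I:=I(x)$, and purify $x$ in $P_I$ with respect to $c^I$.
\item If the oracle returns $s$ and $\lambda>g/m$, halve $\lambda$.
\item If the oracle returns $s$ and $\lambda\le g/m$, stop. If $I=\emptyset$, purify $(x,s)$ to a vertex pair and return it. Otherwise, fail.
\end{enumerate}
A \emph{phase} is a maximal run of iterations with the same $\lambda$. There are at most $R:=\lceil\log(8mn\Gamma)\rceil+1$ phases, and $\lambda>g/(2m)$ in all of them. The procedure also fails if it has not stopped after $(4m+1)R+m$ calls.

\begin{proof}[Proof of Proposition~\ref{jump}]
A returned vector $z$ has $\pr{c^I}z<0$, and $z_i\ge0$ whenever $x_i\le0$. So the step length in Step 2 is positive. It is finite because $c^I$ is bounded below on $P_I$. The set $I(x)$ never grows.

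At every call, $x$ is either $\tx$ or a vertex of some $P_I$, so it has at most $m$ positive entries. Whenever the oracle returns $s$, we have $\zero\le s\le\lambda w$, and therefore
\begin{equation}\label{cert}
\pr sx\le m\lambda .
\end{equation}
If $I=\emptyset$, then $x$ and $s$ are feasible. Hence any returned pair is as claimed.

Now assume \eqref{promise}. For each $i$, pick a point of $P$ with gap at most $g$ whose $i$th entry is at least $\xi_i/\Gamma$. The average $\bar x\in P$ of these points satisfies $\gap(\bar x)\le g$ and $\bar x\ge\eta\xi$. In particular,
\begin{equation}\label{sxi}
\pr{s^*}\xi\le g/\eta=M/4 .
\end{equation}
Consider the potential
\[
F_I(x):=\gap(x)+M\sum_{i\in I}\Big(\eta-\frac{x_i}{\xi_i}\Big),
\qquad F(x):=F_{I(x)}(x).
\]
The function $F_I$ differs from $\pr{c^I}{\cdot}$ by a constant, and $F\le F_I$ on $P_I$. So $F$ never increases during the procedure.

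By \eqref{sxi}, we have $s^*_i\le M/(4\xi_i)$ for $i\in I(\tx)$. Thus $\gap(x)\ge-\frac M4\sum_{i\in I(x)}|x_i|/\xi_i$, and every iterate satisfies
\begin{equation}\label{lower}
F(x)\ge M\eta\,|I(x)|=4g\,|I(x)|\ge0 .
\end{equation}
On the other hand, $F_I(\bar x)\le g$ for every $I$. When the oracle returns $s\in c^I+W^\perp$, inequality \eqref{cert} and $\pr s{\bar x}\ge0$ give
\begin{equation}\label{upper}
F(x)=F_I(\bar x)+\pr s{x-\bar x}\le g+m\lambda .
\end{equation}
Initially, $F(\tx)\le M/4+2mM\le 2m\lambda$. Together with \eqref{upper}, this shows that every phase starts with $F(x)\le g+2m\lambda<4m\lambda$.

Consider a step from $x$ to $x+\alpha z$. If it is stopped by a coordinate in $I$, that coordinate leaves $I$ for good. This happens at most $m$ times in total. Otherwise, a positive coordinate drops to zero. Then $\alpha\pr w{z^-}\ge1$, so $F$ decreases by more than $\lambda$. By \eqref{lower}, each phase has fewer than $4m$ steps of the second kind.

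The procedure therefore reaches Step 4 within its budget. At that moment $F(x)\le2g$ by \eqref{upper}, and \eqref{lower} forces $I=\emptyset$.
\end{proof}

\section{Searching over Magnitudes}\label{sec:search}

\subsection{The Scale Number}

\begin{definition}
The \emph{scale number} of a finite set $X\subseteq\R_{>0}$ is
\[
\sn(X):=\big|\{\lfloor\log\log(a/a')\rfloor:\ a,a'\in X,\ a\ge2a'\}\big| .
\]
\end{definition}

Multiplying $X$ by a positive constant does not change its scale number.

\begin{lemma}\label{counting}
Let $t\in\R^p$ and let $\Delta\ge2$ be an integer. Suppose that every element of a finite set $X\subseteq\R_{>0}$ has the form $|f(t)/f'(t)|$, where $f$ and $f'$ are integer polynomials of degree at most $\Delta$ whose coefficient vectors have $\ell_1$-norm at most $2^\Delta$. Then $\sn(X)=O(p\log(p\Delta))$.
\end{lemma}

\begin{proof}
Let $k:=\lceil\sn(X)/2\rceil$. Keeping every second value in the definition of $\sn(X)$, we obtain ratios $r_1,\dots,r_k$ of elements of $X$ with $\log r_1\ge1$ and $\log r_{j+1}\ge2\log r_j$. By induction, $\log r_j-\sum_{i<j}\log r_i\ge1$ for all $j$. So any two of the $2^k$ products $\prod_{j\in S}r_j$, $S\subseteq[k]$, differ by a factor of at least $2$.

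Write $r_j=|f_j(t)/f'_j(t)|$ with polynomials of degree at most $2\Delta$ and norm at most $2^{2\Delta}$, and put
\[
\pi_S:=\prod_{j\in S}f_j\prod_{j\notin S}f'_j .
\]
The numbers $|\pi_S(t)|$ are nonzero and pairwise differ by a factor of at least $2$. In any nonempty collection of them, the largest exceeds the sum of the others. Hence no nontrivial combination of the $\pi_S$ with coefficients in $\{0,\pm1\}$ vanishes at $t$. It follows that the $2^{2^k}$ sums of subfamilies of $(\pi_S)_{S\subseteq[k]}$ are distinct polynomials.

Each of these sums has degree at most $2k\Delta$ and integer coefficients of absolute value at most $2^{k(2\Delta+1)}$. Counting such polynomials and taking logarithms gives
\[
2^k\le(2k\Delta+1)^p\,\big(k(2\Delta+1)+2\big).
\]
Therefore $k=O(p\log(p\Delta))$.
\end{proof}

Let $X_{\rm bas}$ be the set of absolute values of nonzero entries of basic solutions. Let $X_{\rm gap}$ be the set of positive values $\pr xs$ of vertex pairs.

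\begin{lemma}\label{scales}
Both $\sn(X_{\rm bas})$ and $\sn(X_{\rm gap})$ are $O(D)$.
\end{lemma}

\begin{proof}
By Cramer's rule, an entry of a basic solution is, up to sign, a quotient of two minors of
$\left(\begin{smallmatrix}A&b\\c^\top&0\end{smallmatrix}\right)$.
The same holds for the objective value of a primal or dual vertex. So $\pr xs=\pr cx-\pr by$ is a difference of two such quotients. Lemma~\ref{counting} applies with $t$ the list of the $O(N)$ nonzero entries of this matrix and $\Delta=O(n\log n)$. It gives the bound $O(N\log n)$. For rational input, both sets lie in $[2^{-O(L)},2^{O(L)}]$, which gives the bound $\log L+O(1)$.
\end{proof}

\subsection{A Guessing Game}

Let $1\le\mu\le\nu$ be integers and let $X\subseteq\R_{>0}$ be finite. In the \emph{$(\nu,\mu,X)$-game}, there is a hidden vector $h\in\R^\nu_{\ge0}$ with $1\le|\supp(h)|\le\mu$. The player knows only $\nu$ and $\mu$, and submits queries $q\in[0,\infty]^\nu$. There are two kinds of \emph{legal answers}:
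\begin{itemize}
\item the word \textsc{Low}, provided that $h_i>q_i$ for some $i$;
\item a pair $(i,a)$ with $a\in X$ and $h_i<a\le q_i/2$.
\end{itemize}

\begin{theorem}\label{game}
Let $\sigma:=\sn(X)$. The player has a deterministic strategy under which every sequence of legal answers has length at most
\[
8\mu\nu\big(\ln\nu+(4\sigma+1)\ln(8\sigma+2)\big).
\]
Every entry of every query is $0$, $\infty$, or of the form $a(a'/a'')^2$ with $a,a',a''\in X$.
\end{theorem}

\paragraph{The strategy.}
For each coordinate, the player keeps a family of disjoint intervals $(l,r]$, called \emph{cells}. Each cell has a positive weight and a \emph{history}, which is a decreasing sequence of elements of $X$. At the start, each coordinate has the single cell $(0,\infty]$, with weight $1$ and empty history.

Let $\Omega$ be the total weight of all cells of all coordinates, and let $\theta:=\Omega/(4\mu\nu)$. For each $i$, scan the cells of coordinate $i$ from the top, and \emph{mark} the first cell at which the cumulative weight exceeds $\theta$. Let $q_i$ be its upper endpoint. If no cell is marked, let $q_i:=0$. In both cases, the cells above $q_i$ weigh at most $\theta$ in total. Submit $q$, and update as follows.
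\begin{itemize}
\item On \textsc{Low}, double the weight of every cell above $q_i$, for every $i$.
\item On $(i,a)$, we must have $q_i>0$. Let $(l,r]$ be the marked cell of coordinate $i$, with history $a_1,\dots,a_k$. Delete this cell and all cells of coordinate $i$ above it.

If $a>l$, set $a_{k+1}:=a$ and create \emph{children} of the marked cell. They are obtained by cutting $(l,a]$ at those of the points
\[
a\cdot(a_{j+1}/a_j)^2,\qquad j=1,\dots,k,
\]
that lie in $(l,a)$. The children have history $a_1,\dots,a_{k+1}$, and they share half of the weight of the marked cell equally.
\end{itemize}
On the logarithmic scale, the cuts lie below $a$ at twice each of the step lengths in the history.

\begin{lemma}\label{depth}
Every history has length at most $4\sigma+1$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_K$ be a history. For $j<K$, put $\delta_j:=\log(a_j/a_{j+1})$ and $d_j:=\log(a_j/a_K)$. The answer $a_{j+1}$ was given when the marked cell was a child $C_j$ created by the answer $a_j$. The upper endpoint of $C_j$ is at most $a_j$, so $d_j\ge\delta_j\ge1$. Hence each of $\lfloor\log\delta_j\rfloor$ and $\lfloor\log d_j\rfloor$ takes at most $\sigma$ values.

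Call $j$ a \emph{repeat} if $\lfloor\log\delta_j\rfloor=\lfloor\log\delta_{j'}\rfloor$ for some $j'<j$. At most $\sigma$ indices are not repeats. For a repeat, we have $\delta_j<2\delta_{j'}<4\delta_j$. So the point $a_j2^{-2\delta_{j'}}$, which was among the potential cuts when $C_j$ was created, lies below $a_{j+1}$. Since $C_j$ contains both $a_{j+1}$ and $a_K$, this point cannot lie strictly between them. Therefore $d_j\le2\delta_{j'}<4\delta_j$, and
\[
\log(a_{j+1}/a_K)=d_j-\delta_j<\tfrac34d_j .
\]
The sequence $(d_j)$ is decreasing and $(3/4)^3<1/2$. So at most three repeats share a value of $\lfloor\log d_j\rfloor$. In total, $K-1\le\sigma+3\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{game}]
Suppose that there have been $\alpha$ answers \textsc{Low} and $\beta$ answers of the second kind. An answer \textsc{Low} increases $\Omega$ by at most $\nu\theta$. An answer $(i,a)$ removes at least half of the combined weight of the marked cell and the cells above it, and hence more than $\theta/2$. Thus
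\[
\ln\Omega\le\ln\nu+\frac\alpha{4\mu}-\frac\beta{8\mu\nu}.
\]

For each $i\in\supp(h)$, some cell of coordinate $i$ always contains $h_i$, because an answer $(i,a)$ only discards numbers larger than $a$. Every answer \textsc{Low} doubles the weight of at least one of these cells. So for some $i\in\supp(h)$, the cell containing $h_i$ and its ancestors have been doubled at least $\alpha/\mu$ times in total.

By Lemma~\ref{depth}, this cell has at most $4\sigma+1$ ancestors, and each of them had at most $4\sigma+1$ children. Its weight is therefore at least $2^{\alpha/\mu}(8\sigma+2)^{-(4\sigma+1)}$. Comparing with the upper bound on $\Omega$ gives
\[
\Big(\ln2-\frac14\Big)\frac\alpha\mu+\frac\beta{8\mu\nu}\le\ln\nu+(4\sigma+1)\ln(8\sigma+2).
\]
The left-hand side is at least $(\alpha+\beta)/(8\mu\nu)$. The form of the queries is clear from the construction.
\end{proof}

After $T$ answers there are $O(\nu+T(\sigma+1))$ cells, and the next query is found by scanning them.

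\section{The Algorithm}\label{sec:alg}

We play the game at two levels. The inner game has one coordinate and searches for the target gap of a jump. The outer game has $n$ coordinates and searches for the magnitudes of an optimal vertex.

\subsection{Finding an Overestimated Coordinate}

\begin{lemma}\label{test}
Let $(x,s)$ be a feasible pair with $g:=\pr xs>0$, let $i\in[n]$ and let $\tau>0$. With at most one oracle call, we can certify one of the following statements:
\begin{enumerate}
\item[(i)] $\mx_i(2g)\ge\tau$;
\item[(ii)] $x^*_i<(n+2)\tau$ for every optimal solution $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_i\ge\tau$, then (i) holds. Otherwise, call $\Neg(A,-e_i/\tau,s/g,1/x)$. Write $\omega(z):=\pr{s/g}{z^+}+\pr{1/x}{z^-}$.

Suppose that the oracle returns $z$, so that $z_i>\tau\omega(z)\ge0$. Scale $z$ so that $z_i=\tau$. Then $\omega(z)<1$. Hence $x+z\in P$ and $\gap(x+z)=\gap(x)+\pr sz\le2g$, which proves (i).

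Otherwise, $z_i\le\tau\omega(z)$ for all $z\in W$. Take $z=x^*-x$. Since $z^+\le x^*$, $z^-\le x$ and $\pr s{x^*}\le g$, we get $\omega(z)\le n+1$. Together with $x_i<\tau$, this proves (ii).
\end{proof}

\begin{proposition}\label{separate}
Suppose that some vertex pair is known. Given a basic solution $\tx$, we can use $O(mD\log^2n)$ oracle calls to find either an optimal pair, or an index $i\in\supp(\tx)$ such that
\begin{equation}\label{over}
x^*_i<\frac{|\tx_i|}{4n}\qquad\text{for every optimal solution }x^*.
\end{equation}
\end{proposition}

\begin{proof}
Run the strategy of Theorem~\ref{game} with $\nu=\mu=1$. Its first query is $\infty$. We process a query $q$ as follows.
\begin{enumerate}
\item If $q=0$, answer \textsc{Low}. If $q=\infty$, let $(x,s)$ be the known vertex pair. Otherwise, run \textsc{Jump}$(\tx,q/2)$. Answer \textsc{Low} if it fails, and let $(x,s)$ be its output if it does not.
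\item If a pair was obtained, let $a:=\pr xs\le q/2$. If $a=0$, stop, since the pair is optimal.
\item Apply Lemma~\ref{test} to $(x,s)$ and each $i\in\supp(\tx)$, with $\tau=|\tx_i|/(4n(n+2))$. If statement (ii) is certified for some $i$, stop, since \eqref{over} holds.
\item Otherwise, answer $(1,a)$.
\end{enumerate}
Each query costs $O(m\log n)$ calls. To bound the number of queries, define
\[
G:=\inf\{g>0:|\tx|\le\Gamma\,\mx(g)\}.
\]
Whenever Step 4 is reached, \eqref{concave} gives
\[
|\tx|\le4n(n+2)\,\mx(2a)\le\Gamma\,\mx(a/4),
\]
so $G\le a/4$. In particular, if we do not stop at the first query, then $G$ is finite and $X_{\rm gap}$ is nonempty. In that case, let
\[
h:=\max\{3G,\ \tfrac12\min X_{\rm gap}\}>0 .
\]
We claim that all answers are legal in the $(1,1,X_{\rm gap})$-game with hidden value $h$. In Step 4, we have $a\in X_{\rm gap}$ and $h<a\le q/2$. If \textsc{Jump} fails, then $G\ge q/2$ by Proposition~\ref{jump} and the monotonicity of $\mx$, and so $h>q$. If $q=0$, then $h>q$ as well.

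By Theorem~\ref{game} and Lemma~\ref{scales}, we stop after $O(D\log n)$ queries.
\end{proof}

\subsection{Finding a Basic Solution in a Box}

The next step does not use the oracle.

\begin{lemma}\label{box}
Given $q\in[0,\infty]^n$, we can use $O(m\log n)$ pivots either to find a basic solution $\tx$ with $|\tx|\le2nq$, or to conclude that no solution of $Ax=b$ satisfies $|x|\le q$.
\end{lemma}

\begin{proof}
Delete the columns with $q_i=0$, and stop if the system becomes inconsistent. Pivot on a maximal independent set $J$ of columns with $q_i=\infty$. Set the pivot rows aside and discard redundant rows. What remains is a system $A'x'=b'$ of full row rank $r\le m$ in the variables $x'_i=x_i/q_i$ with $0<q_i<\infty$. Each of its solutions extends to a solution of $Ax=b$ through the variables in $J$.

Apply Gaussian elimination with complete pivoting to $A'$, and let $B$ be the set of pivot columns. In the resulting matrix, no entry exceeds the pivot of its row in absolute value. So every $r\times r$ minor of $A'$ is at most $r!\,|\det A'_B|$ in absolute value. While $(A'_B)^{-1}A'$ has an entry of absolute value more than $2$, pivot on it. Each such pivot more than doubles $|\det A'_B|$, so there are at most $\log r!$ of them.

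If the system has a solution with $\|x'\|_\infty\le1$, then all entries of $(A'_B)^{-1}b'=(A'_B)^{-1}A'x'$ are at most $2n$ in absolute value. We check this condition. If it holds, we return the solution supported on $B\cup J$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

Suppose that $b\neq\zero$ and that a vertex pair is known. Run the strategy of Theorem~\ref{game} with $\nu=n$ and $\mu=m$, and process each query $q$ as follows.
\begin{enumerate}
\item Apply Lemma~\ref{box}. If it concludes that there is no solution with $|x|\le q$, answer \textsc{Low}.
\item Otherwise, apply Proposition~\ref{separate} to the basic solution $\tx$. If it finds an optimal pair, return that pair.
\item If it finds an index $i$, answer $(i,|\tx_i|/(4n))$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Oracle calls.}
Fix an optimal vertex $x^*$. Since $b\neq\zero$, we have $1\le|\supp(x^*)|\le m$. Consider the $(n,m,\frac1{4n}X_{\rm bas})$-game with hidden vector $x^*$. An answer in Step 1 is legal because $x^*$ solves $Ax=b$, and so $x^*\not\le q$. An answer in Step 3 is legal because
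\[
x^*_i<\frac{|\tx_i|}{4n}\le\frac{q_i}2 .
\]
By Theorem~\ref{game} and Lemma~\ref{scales}, the algorithm returns an optimal pair after $O(mnD\log n)$ queries. Each query costs $O(mD\log^2n)$ calls, which gives the stated bound.

\emph{Initialization.}
The call $\Neg(A,c,\zero,\infty)$ returns either a dual feasible $s$, or a vector $z\ge\zero$ in $W$ with $\pr cz<0$. The latter certifies that \eqref{dlp} is infeasible. In the former case, if $b=\zero$, then $(\zero,s)$ is optimal. Otherwise, we first apply the algorithm above to
\[
\min\Big\{\sum_ix''_i:\ Ax'-Ax''=b,\ \ x',x''\ge\zero\Big\}.
\]
Any solution of $Ax=b$ gives a feasible point of this LP, and $y=\zero$ is feasible for its dual. By Lemma~\ref{double} in the appendix, an oracle call for $(A,-A)$ costs at most one call for $A$. If the optimal value is positive, the optimal $y$ satisfies $A^\top y\le\zero$ and $\pr by>0$, so \eqref{lp} is infeasible. If it is zero, we obtain a point of $P$, and we purify to get a vertex pair.

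\emph{Other operations.}
Each oracle call is accompanied by $O(1)$ purifications, at a cost of $O(n^3)$. This amounts to $\tilde O(m^2n^4D^2)$ operations and dominates the cost of Lemma~\ref{box}. Maintaining the cells costs $\tilde O(m^2n^2D^3)$ in the outer game, and $\tilde O(mnD^4)$ in all inner games together. Both are within the bound, since $D=\tilde O(mn)$.

\emph{Encoding lengths.}
Let the input be rational. Basic solutions and vertex pairs have encoding length polynomial in $L$. By the last statement of Theorem~\ref{game}, so do all queries. Hence the same holds for the numbers $g$, $M$ and $\lambda$ in \textsc{Jump}. At each call, the iterate of \textsc{Jump} is $\tx$ or a vertex of some $P_I$, which is defined by $A$, $b$ and $\tx$ alone. So all oracle inputs obey one fixed polynomial bound, and lengths do not accumulate from one iteration to the next. A cell weight is a power of two with polynomially bounded exponent, divided by a product of $O(D)$ integers of size $O(D)$. Finally, pivoting can be carried out in polynomial space~\cite{Edm67}.
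\end{proof}

\appendix
\section{Omitted Proofs}

Here we use the oracle in its interval form. It returns $y$ with $\ell\le A^\top y\le u$, or $z\in W$ with $\pr u{z^+}<\pr\ell{z^-}$.

\begin{lemma}\label{double}
An oracle call for $(A,-A)$ can be answered with at most one call for $A$.
\end{lemma}

\begin{proof}
Let $[\ell_i,u_i]$ and $[\ell'_i,u'_i]$ be the intervals for the $i$th column of $A$ and for its negative. Together they confine $(A^\top y)_i$ to $[\ell_i,u_i]\cap[-u'_i,-\ell'_i]$. If this intersection is empty for some $i$, then $u_i+u'_i<0$ or $\ell_i+\ell'_i>0$, and one of $\pm(e_i,e_i)$ is a certificate.

Otherwise, call the oracle for $A$ with the intersections. A returned $y$ solves the original system. If a certificate $z$ is returned, each nonzero $z_i$ is multiplied by one endpoint of the $i$th intersection. If that endpoint comes from the first interval, put $z_i$ on the $i$th column of $A$. If not, put $-z_i$ on its negative. The resulting vector lies in the kernel of $(A,-A)$ and gives the same strict inequality.
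\end{proof}

\begin{lemma}\label{certificate}
An oracle call can be answered with $2n+1$ calls to an algorithm for task (i) of Corollary~\ref{either}, and one Gaussian elimination.
\end{lemma}

\begin{proof}
If the system is infeasible, go through its at most $2n$ finite bounds, and drop each one whose removal leaves the system infeasible. This gives a minimal infeasible system of inequalities. By Farkas' lemma and minimality, its normal vectors have a linear dependence that is unique up to scaling and has positive coefficients. This dependence yields the required $z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{either}]
For task (i), combine Theorem~\ref{main} with Lemma~\ref{certificate}, using $m\le n$ and $D=\tilde O(n^2)$.

For task (ii), we may assume $m<n$. Compute a matrix $A'$ of full row rank whose row space is $W$, and a vector $d$ with $Ad=b$. Up to a change of sign and an additive constant in the objective, \eqref{dlp} is
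\[
\min\{\pr ds:A's=A'c,\ s\ge\zero\}.
\]
The dual slack vectors of this LP are exactly the points of $P$. Task (i) for $A'$ is task (ii) for $A$, so the first part applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{genflow}]
Here $N\le3n$, so $D=O(n\log n)$, and Theorem~\ref{main} gives the number of calls. Every system $\ell\le A^\top y\le u$ has at most two variables per inequality. Megiddo's algorithm~\cite{Meg83} solves such a system, or detects its infeasibility, in strongly polynomial time. By Lemma~\ref{certificate}, it implements the oracle.
\end{proof}

\end{document}
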